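\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tls}{t_{\mathrm{LS}}}
\newcommand{\tav}{\tau_{\mathrm{ave}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{\bf On the Fastest Uniform Mixing Time Allowed by a Dirichlet Form: A Spectral Profile Bound with No $\log\log$ Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral profile and the log-Sobolev constant determine the uniform mixing time of a reversible Markov chain only up to a $\log\log$ factor. No quantity that is stable under comparison of Dirichlet forms can be sharp for every chain. We find one that is sharp, up to universal constants, for the \textit{fastest} chain in every comparison class on an arbitrary Polish state space. It is $\sup \log(k/\pi(A))/\lambda_k(A)$, where $\lambda_k(A)$ is the $k$-th Dirichlet eigenvalue of a set $A$ with $\pi(A)\le k/2$. More precisely, every reversible chain has an explicit rank-one perturbation that increases its Dirichlet form by a factor of at most $1+\epsilon$ and mixes uniformly by time $\tav+\tls(6+\log(2/\epsilon))$. Here $\tav$ depends only on the eigenvalues and $\tls$ is the inverse log-Sobolev constant. Neither term can be dropped, and the order in $\epsilon$ is optimal. We prove analogous results for continuous state chains with holding, and for the maximal transition density of a finite chain at any given time.

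\medskip
\noindent\textbf{Keywords:} Markov chains, Uniform mixing, Spectral profile, Comparison of Dirichlet forms, Continuous state space

\noindent\textbf{MSC 2020 subject classifications:} 60J05, 60J27, 60J46
\end{abstract}

\section{Introduction}

Spectral bounds on mixing times are useful largely because they can be transferred between chains with comparable Dirichlet forms. This has a price. The log-Sobolev bound \cite{DSC} and the spectral profile bound \cite{GMT} can overestimate the uniform mixing time by a factor of order $\log\log(1/\pi_{\min})$, and by no more \cite{DSC,Kozma}. Karimian Sichani and Smith \cite{KS} carried Kozma's estimate over to continuous state chains, with a warm-start constant $\beta$ in place of $1/\pi_{\min}$. Their motivating question was how sharp a spectral bound can be.

The strongest form of this question asks for a characterization of the uniform mixing time through the Dirichlet form; see \cite[p.~720]{DSC} and \cite[Open Problem 8.23]{AF}. Hermon \cite{Hermon} showed that no such characterization can be stable under comparison. Thus a Dirichlet form known up to constants determines only a range of mixing times. A stable lower bound can at best identify the bottom of this range.

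Our main result, Theorem \ref{main}, identifies it. For every Dirichlet form $\E$ on a Polish probability space,
\begin{equation}\label{intro}
\inf_{\E\le\E'\le2\E}\tau_\infty(\E')\ \asymp\ \sup_{A,k:\ \pi(A)\le k/2}\frac{\log(k/\pi(A))}{\lambda_k(A)}\ \asymp\ \tav+\tls ,
\end{equation}
where $\asymp$ hides universal constants. The middle expression differs from the spectral profile bound in two ways: it uses all Dirichlet eigenvalues of a set, and it takes a supremum over scales instead of an integral. No regularity, symmetry or curvature is assumed.

The chain that attains \eqref{intro} is the original one with an added \textit{restart}, made at a rate given by the logarithm of the return density at the current state. Its Dirichlet form can be taken within a factor $1+\epsilon$ of the original. Its uniform mixing time then exceeds the average mixing time $\tav$ by at most $\tls(6+\log(2/\epsilon))$, whatever the size of the state space. This holds even when the original uniform mixing time is infinite.

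Theorem \ref{lazy} is the corresponding statement for the discrete-time chains with holding studied in \cite{KS}. Theorem \ref{heat} goes beyond mixing: for finite chains, the same eigenvalues determine the best heat kernel bound in a comparison class at any given time. As applications, we obtain a comparison bound with no $\log\log$ factor (Corollary \ref{compare}) and show that \eqref{intro} can be evaluated by linear algebra alone (Corollary \ref{compute}).

These are results on the precision of bounds, and we do not propose the perturbed chains as samplers. They contain transitions that the original chain does not, so comparability always refers to quadratic forms and not to individual edge weights.

\subsection{Related Work}

Diaconis and Saloff-Coste \cite{DSC} proved that $\tls$ is a lower bound on the uniform mixing time, up to a constant. Hermon and Peres \cite{HP} showed for finite chains that $\tls$ is comparable to the terms with $k=1$ in \eqref{intro}. They also characterized the $L^2$ mixing time through hitting times, which are not stable under comparison.

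Hermon and Kozma \cite{HK} noted that the average mixing time is stable, so it gives a second stable lower bound. They and Hermon \cite{Hermon} constructed particular chains with sensitive mixing times. Our results apply to every chain. To our knowledge, it was not known that these two lower bounds together dominate all other stable lower bounds.

Grigor'yan \cite{Grig} related heat kernel bounds to lower bounds on $\lambda_k(A)$ in terms of the volume of $A$ divided by $k$, for sufficiently regular profiles. Rumin \cite{Rumin} derived such eigenvalue bounds from pointwise bounds on spectral projections. Our Lemma \ref{lower} is an argument of this known type; see also \cite{CG,GMT}. Our contribution is the converse after perturbation.

Finally, restarting at a constant rate is a familiar way to change total variation mixing \cite[Example 18.7]{LP}, and state-dependent restarts appear in \cite{WPRS}. We also use the standard techniques of dyadic truncation \cite{BCLS} and weighted Cauchy--Schwarz along paths \cite{DS}.

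\subsection{Paper Guide}
Section \ref{notation} contains definitions and standard facts. Section \ref{results} states the results, and Section \ref{proofs} proves them. Appendix \ref{app} shows that the order in $\epsilon$ in Theorem \ref{main} is optimal.

\section{Notations and Basic Definitions}\label{notation}

Let $\pi$ be a Borel probability measure on a Polish space $\X$, not a point mass. Norms and inner products refer to $\pi$, and inequalities between functions hold almost everywhere. A \textit{continuous-time reversible chain} is a strongly continuous semigroup $H_t=e^{-tL}$ of self-adjoint, positivity-preserving operators on $L^2(\pi)$ with $H_t1=1$. This includes finite chains, jump processes and diffusions. Its Dirichlet form is
\begin{equation}\label{form}
\E(f)=\E(f,f)=\lim_{t\downarrow0}\frac1{2t}\int (f(x)-f(y))^2\,m_t(dx,dy)\in[0,\infty],
\end{equation}
where $m_t$ is the stationary law of $(X_0,X_t)$. All Dirichlet forms below are of this kind and have the same $\pi$. We write $\E'\le\kappa\E$ if $\E'(f)\le\kappa\E(f)$ for all $f$. Primes mark objects associated with $\E'$. For a reversible transition kernel $P$ we take $L=I-P$.

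\begin{definition}[Mixing times]
Let $\Pi f=\pi(f)$. The uniform and average mixing times are
\[
\tau_\infty=\inf\{t:\|H_t-\Pi\|_{1\to\infty}\le\tfrac14\},\qquad
\tav=\inf\{t:\tr H_t\le\tfrac54\}.
\]
The log-Sobolev time $\tls$ is the least constant such that $\Ent_\pi(f^2)\le\tls\,\E(f)$ for all $f$.
\end{definition}

Since $\|H_{2t}-\Pi\|_{1\to\infty}=\|H_t-\Pi\|_{2\to\infty}^2$, the time $\tau_\infty$ is twice the worst-case $L^2$ mixing time at tolerance $1/2$.

\begin{definition}[Full spectral profile]
For measurable $A$ and $k\ge1$, let
\[
\lambda_k(A)=\inf_{F}\ \sup_{f\in F\setminus\{0\}}\frac{\E(f)}{\|f\|_2^2},
\]
where $F$ ranges over $k$-dimensional spaces of functions vanishing outside $A$, and $\inf\emptyset=\infty$. For $v>0$ and $2\le\beta\le\infty$, define
\[
\Lambda(v)=\inf_{A,k:\ \pi(A)\le kv}\lambda_k(A),\qquad
\sigma_\beta=\sup_{v>0:\ 1/\beta\le v\le1/2}\frac{\log(1/v)}{\Lambda(v)} .
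\]
Put $\sigma=\sigma_\infty$ and $G(t)=\sup_{v>0}v^{-1}e^{-t\Lambda(v)}$.
\end{definition}

Thus $\sigma$ is the middle expression in \eqref{intro}. Keeping only $k=1$ in $\Lambda$ gives the spectral profile of \cite{GMT}, up to a factor $2$ for $v\le1/2$. If $\E'\le\kappa\E$, then $\lambda_k'(A)\le\kappa\lambda_k(A)$, and so
\begin{equation}\label{stable}
\sigma_\beta(\E)\le\kappa\,\sigma_\beta(\E'),\qquad \tav(\E)\le\kappa\,\tav(\E'),\qquad G(t)\le G'(t/\kappa).
\end{equation}

Write $\lambda_k=\lambda_k(\X)$, so that $\lambda_1=0$ and $\gamma=\lambda_2$ is the spectral gap. If $\tr H_{2t}<\infty$, then $L$ has an orthonormal eigenbasis $(\varphi_k)$ with $\varphi_1=1$. The return density is then
\[
h_{2t}(x,x)=a_t(x)^2:=\sum_ke^{-2t\lambda_k}\varphi_k(x)^2\ge1 .
\]
The function $a_t$ is the least one such that $|H_tf|\le a_t\|f\|_2$ for all $f$. In particular $a_{t+s}\le H_sa_t$.

\begin{definition}[Restart]
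For a nonzero $V\ge0$ in $L^2(\pi)$, put $\nu=V/\pi(V)$ and
\[
\R_V(f)=\inf_{m\in\mathbb R}\int V(f-m)^2\,d\pi .
\]
Adding $\R_V$ to $\E$ corresponds to adding jumps from $x$, at rate $V(x)$, to an independent point with density $\nu$. It changes $Lf$ to $Lf+V(f-\langle\nu,f\rangle)$.
\end{definition}

\begin{definition}[Chains with holding]
Let $\pi$ be non-atomic and $2\le\beta<\infty$. A distribution $\mu$ is $\beta$-warm if $\mu\le\beta\pi$. Let $\mathcal P_\beta$ be the class of reversible kernels
\[
P(x,\cdot)=\eta(x)\delta_x+(1-\eta(x))\mu_x,
\]
with $\frac14\le\eta\le\frac12$ and every $\mu_x$ $\beta$-warm. Following \cite{KS}, call $P$ exactly half-lazy if $\eta\equiv\frac12$. Let $\tau^\beta(P)$ be the least $n$ such that $\|d(\mu P^n)/d\pi-1\|_2\le\frac18$ for every $\beta$-warm $\mu$.
\end{definition}

This warm-start mixing time is the one bounded in \cite{Chen}. It covers the starting laws $\mu_x$ used in \cite{KS}.

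We use four standard facts; see \cite[Section 6.1]{DeuS} and \cite[Section 5.1]{BGL}:
\begin{align}
&\gamma\ge2/\tls,\qquad \|H_s\|_{2\to q}\le1\ \text{ for } 2\le q\le1+e^{4s/\tls},\label{gross}\\
&\int Wg^2\,d\pi\le\Ent_\pi(g^2)+\|g\|_2^2\log\pi(e^W),\label{entropy}\\
&\Ent_\pi((g+m)^2)\le\Ent_\pi(g^2)+2\|g\|_2^2\quad(m\in\mathbb R).\label{rothaus}
\end{align}

For $f\ge0$ and $j\in\mathbb Z$, put $A_j=\{f>2^j\}$ and $f_j=\min\{1,(2^{-j}f-1)_+\}$. Then $\mathbf 1_{A_{j+1}}\le f_j\le\mathbf 1_{A_j}$ and
\begin{equation}\label{trunc}
\sum_j4^j\E(f_j)\le\E(f),\qquad
\sum_j4^j\mathbf 1_{A_j}\le\tfrac43f^2,\qquad
\sum_j4^j\mathbf 1_{A_{j+1}}\ge\tfrac1{12}f^2 .
\end{equation}
The first inequality follows from \eqref{form}, because the increments of the functions $2^jf_j$ have a common sign and add up to the increment of $f$. The other two are geometric sums.

\section{Precision of the Full Spectral Profile Bound}\label{results}

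The main theorem rests on three lemmas. The first gives the lower bounds.

\begin{lemma}\label{lower}
For all $t>0$, $\|H_t\|_{1\to\infty}\ge\max\{G(t),\tr H_t\}$. Consequently $\tau_\infty\ge\max\{\sigma/2,\tav\}$.
\end{lemma}

The second bounds the cost of a restart.

\begin{lemma}\label{hardy}
Let $2\le\beta\le\infty$ and $\sigma_\beta<\infty$. Suppose that $0\le W\le2\log\beta$ and $\pi(e^W)\le16$. If $m$ is a median of $f$, then
\[
\int W(f-m)^2\,d\pi\le420\,\sigma_\beta\,\E(f).
\]
Moreover, every chain satisfies $\tls\le420\,\sigma$ and $\tav\le3\sigma$.
\end{lemma}

The third is the main step. It converts a return density that is merely integrable into a uniform bound.

\begin{lemma}\label{restart}
Let $T,\theta>0$, and suppose that $\tr H_{2T}<\infty$ and $\gamma>0$. Let $V\in L^2(\pi)$ be nonzero, with
\[
V\ge\theta^{-1}\log a_T,\qquad \R_V\le\E,\qquad \|\nu\|_2\le\tfrac32 .
\]
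Then $\E+\R_V$ is the Dirichlet form of a reversible chain, and
\[
\tau_\infty(\E+\R_V)\le2T+4\theta+4/\gamma .
\]
\end{lemma}

\begin{theorem}\label{main}
Let $\E$ be the Dirichlet form of a continuous-time reversible chain, with parameters $\sigma$, $\tav$ and $\tls$.
\begin{enumerate}
\item[(a)] If $\E'\le\kappa\E$, then $\tau_\infty(\E')\ge\kappa^{-1}\max\{\sigma/2,\tav\}$.
\item[(b)] Suppose that $\tav+\tls<\infty$, and let $0<\epsilon\le1$. Put
\[
t=\tav+\tls\log\frac2\epsilon,\qquad V(x)=\frac{\epsilon+\log h_t(x,x)}{2\tls},\qquad\E'=\E+\R_V .
\]
Then $\E\le\E'\le(1+\epsilon)\E$ and
\begin{equation}\label{mainbound}
\tau_\infty(\E')\le\tav+\tls\Big(6+\log\frac2\epsilon\Big).
\end{equation}
\item[(c)] Whether or not $\sigma$ is finite, $\sigma\asymp\tav+\tls$ and
\[
\frac\sigma4\le\inf_{\E\le\E'\le2\E}\tau_\infty(\E')\le3000\,\sigma .
\]
\end{enumerate}
\end{theorem}

By (a), the coefficient of $\tav$ in \eqref{mainbound} is optimal up to the factor $1+\epsilon$. Proposition \ref{eps} shows that the order $\log(1/\epsilon)$ is also optimal. Qualitatively, a Dirichlet form is comparable to one with finite uniform mixing time if and only if it satisfies a log-Sobolev inequality and $\tr H_t<\infty$ for some $t$.

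For an example, resample each coordinate of $\{0,1\}^n$ at rate one. This chain and its coordinate sum, the Ehrenfest urn, both have $\tls=2$ and $\tau_\infty=\log n+O(1)$. For the cube $\tav=\tau_\infty$, so every comparable chain needs time of order $\log n$. For the urn $\tav\le\log5$, so a $(1+\epsilon)$-perturbation mixes in time $O(\log(2/\epsilon))$ for all $n$. The same bound holds for a perturbation of the one-dimensional Ornstein--Uhlenbeck process, which itself has $\tau_\infty=\infty$.

Continuous state chains with holding never mix uniformly. For them, the profile is cut off at $v=1/\beta$.

\begin{theorem}\label{lazy}
Let $P\in\mathcal P_\beta$ be exactly half-lazy, with Dirichlet form $\E$ and parameter $\sigma_\beta$.
\begin{enumerate}
\item[(a)] If $P'\in\mathcal P_\beta$ and $\E'\le\kappa\E$, then $\tau^\beta(P')\ge\sigma_\beta/(48\kappa)$.
\item[(b)] For $0<\epsilon\le1$ there is $P'\in\mathcal P_\beta$ with $\E\le\E'\le(1+\epsilon)\E$ and $\tau^\beta(P')\le900\,\sigma_\beta/\epsilon$.
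\end{enumerate}
\end{theorem}

We next consider times that may be far below the relaxation time. A global restart is then too expensive, and the destination of a jump must depend on its origin. On a finite space, write $\E_c(f)=\frac12\sum_{x,y}c(x,y)(f(x)-f(y))^2$ for symmetric conductances $c\ge0$ that vanish on the diagonal. The following lemma converts an inequality for functions supported on a set into jumps out of that set.

\begin{lemma}\label{flow}
Let $\X$ be finite, $B\subset\X$, and $U>0$ on $B$. Suppose that $\int_BUf^2\,d\pi\le\E_c(f)$ for all $f$ vanishing outside $B$. Then there are conductances $r$ with $\E_r\le\E_c$ and
\[
\sum_{y\notin B}r(x,y)=\pi(x)U(x)\qquad(x\in B).
\]
\end{lemma}

\begin{theorem}\label{heat}
Let $\E$ be the Dirichlet form of a finite irreducible reversible chain, and let $t>0$.
\begin{enumerate}
\item[(a)] If $\E'\le\kappa\E$, then $\|H'_{t/\kappa}\|_{1\to\infty}\ge G(t)$.
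\item[(b)] For $0<\epsilon\le1$ there is $\E'$, depending on $t$, with $\E\le\E'\le(1+\epsilon)\E$ and
\[
\|H'_{384t/\epsilon}\|_{1\to\infty}\le1280\,G(t).
\]
\end{enumerate}
\end{theorem}

We close with two applications. The first transfers a mixing bound obtained by any method, spectral or not. It removes the $\log\log\beta$ factor from the comparison bound of \cite{KS}, at the cost of comparing Dirichlet forms and perturbing the second chain. By \cite{Hermon}, part (a) is false without a perturbation.

\begin{corollary}\label{compare}
There is a universal constant $C$ with the following properties, for $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] If $\E_2\ge\E_1/C_1$, then some $\E'$ with $\E_2\le\E'\le(1+\epsilon)\E_2$ satisfies $\tau_\infty(\E')\le CC_1\log(2/\epsilon)\,\tau_\infty(\E_1)$.
\item[(b)] If these forms come from exactly half-lazy $P_1,P_2\in\mathcal P_\beta$, then some $P'\in\mathcal P_\beta$ with $\E_2\le\E'\le(1+\epsilon)\E_2$ satisfies $\tau^\beta(P')\le CC_1\epsilon^{-1}\tau^\beta(P_1)$.
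\item[(c)] Let $b$ be any functional with $b(\E)\le\tau_\infty(\E)$ for all $\E$, and $b(\E)\le C_1b(\E')$ whenever $\E\le\E'\le2\E$. Then $b\le CC_1\sigma$.
\end{enumerate}
\end{corollary}

The second application removes the optimization over sets from the definition of $\sigma$.

\begin{corollary}\label{compute}
Let $t_*$ be the infimum of those $t$ for which $\tr H_t\le5/4$ and
\begin{equation}\label{test}
\int(1+\log h_t(x,x))\,(f(x)-\pi(f))^2\,\pi(dx)\le t\,\E(f)\quad\text{for all }f .
\end{equation}
Then $t_*/840\le\sigma\le36\,t_*$.
\end{corollary}

Both conditions are monotone in $t$, and for a finite chain \eqref{test} asks whether one explicit matrix is positive semidefinite.

\section{Proofs}\label{proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lower}}]
Let $f_1,\dots,f_k$ be orthonormal and vanish outside $A$. Jensen's inequality for the spectral measure of each $f_i$ gives
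\[
\sum_ie^{-t\E(f_i)}\le\sum_i\|H_{t/2}f_i\|_2^2\le\|\mathbf 1_AH_{t/2}\|_{\mathrm{HS}}^2\le\pi(A)\|H_{t/2}\|_{2\to\infty}^2 .
\]
The last squared norm equals $\|H_t\|_{1\to\infty}$. Hence $\|H_t\|_{1\to\infty}\ge ke^{-t\lambda_k(A)}/\pi(A)$, which gives the bound by $G(t)$. The last inequality of the display with $A=\X$ gives the bound by the trace.

For $t>\tau_\infty$ we have $\|H_t\|_{1\to\infty}\le5/4$. Thus $t\ge\tav$, and $e^{t\Lambda(v)}\ge4/(5v)\ge v^{-1/2}$ for all $v\le1/2$. The latter says that $\sigma\le2t$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{hardy}}]
Put $\ell(v)=\log\min\{1/v,\beta\}$. Let $\pi(A)=v\in(0,1/2]$. Since $\Lambda$ is nonincreasing, $\lambda_1(A)\ge\ell(v)/\sigma_\beta$. By Jensen's inequality, $\int_AW\,d\pi\le v\log(16/v)$. Together with $W\le2\log\beta$, this gives $\int_AW\,d\pi\le5v\ell(v)$.

First let $f\ge0$ with $\pi(f>0)\le1/2$, and put $v_j=\pi(A_j)$. Products with a factor $v_{j+1}=0$ are read as zero. By \eqref{trunc},
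\[
Z:=\sum_j4^j\ell(v_j)v_{j+1}\le\sigma_\beta\sum_j4^j\E(f_j)\le\sigma_\beta\E(f).
\]
We have
\[
v_{j+1}\ell(v_{j+1})\le v_{j+1}\ell(v_j)+v_{j+1}\log(v_j/v_{j+1})\le v_{j+1}\ell(v_j)+v_j .
\]
Also $\sum_j4^jv_j=4\sum_j4^jv_{j+1}\le6Z$, because $\ell(v_j)\ge\log2$. Using \eqref{trunc} again,
\[
\int Wf^2\,d\pi\le60\sum_j4^jv_{j+1}\ell(v_{j+1})\le420\,Z .
\]
For general $f$, apply this to $(f-m)_+$ and $(f-m)_-$, whose energies add up to at most $\E(f)$.

Now take $\beta=\infty$, $g=f-m\ne0$ and $W=2+\log_+(g^2/\|g\|_2^2)$. Then $\pi(e^W)\le2e^2<16$, and \eqref{rothaus} gives
\[
\Ent_\pi(f^2)\le\int Wg^2\,d\pi\le420\,\sigma\,\E(f).
\]
Finally, $\lambda_k\ge\Lambda(1/k)\ge\sigma^{-1}\log k$ for $k\ge2$, so $\tr H_{3\sigma}\le\sum_{k\ge1}k^{-3}<5/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{restart}}]
\textit{Step 1: the killed chain.} We have
\[
\int Vf^2\,d\pi=\R_V(f)+\frac{\langle V,f\rangle^2}{\pi(V)}\le\E(f)+\frac{\|V\|_2^2}{\pi(V)}\|f\|_2^2 .
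\]
So the form sum $L+V$ has the same form domain as $L$. By the min--max principle it has an orthonormal eigenbasis $(\psi_i)$, with eigenvalues $\alpha_i\ge0$ and only finitely many in any bounded interval. Let $S_t=e^{-t(L+V)}$. By the Trotter product formula, $0\le S_tf\le H_tf$ for $f\ge0$. Hence $|S_Tf|\le a_T\|f\|_2$ for all $f$, that is,
\begin{equation}\label{dom}
\sum_ie^{-2T\alpha_i}\psi_i^2\le a_T^2 .
\end{equation}

\textit{Step 2: a maximum principle.} Fix $\lambda\ge0$, put $M=e^{\theta\lambda}$, and consider the vector-valued function
\[
F=F^\lambda=(e^{-T\alpha_i}\psi_i)_{i:\,\alpha_i\le\lambda}.
\]
We claim that its Euclidean norm satisfies $|F|\le M$.

Let $\hat F=(1-M/|F|)_+F$. The map $z\mapsto(1-M/|z|)_+z$ is Lipschitz, and it is monotone because it is the gradient of the convex function $\frac12(|z|-M)_+^2$. By \eqref{form}, each $\hat F_i$ has finite energy and $\sum_i\E(F_i,\hat F_i)\ge0$. Test the eigenvalue equation for $F_i$ against $\hat F_i$ and sum over $i$. Since $F_i\hat F_i\ge0$,
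\[
\int V|F|(|F|-M)_+\,d\pi\le\sum_i\alpha_i\langle F_i,\hat F_i\rangle\le\lambda\int|F|(|F|-M)_+\,d\pi .
\]
On the set $\{|F|>M\}$, \eqref{dom} gives $a_T>e^{\theta\lambda}$, and therefore $V>\lambda$. So this set is null, which proves the claim.

Integrating the claim over $\lambda$,
\[
\sum_ie^{-2(T+2\theta)\alpha_i}\psi_i^2=\int_0^\infty4\theta e^{-4\theta\lambda}|F^\lambda|^2\,d\lambda\le\int_0^\infty4\theta e^{-2\theta\lambda}\,d\lambda=2 .
\]
Thus $\|S_{T+2\theta}\|_{2\to\infty}\le\sqrt2$.

\textit{Step 3: restoring the killed mass.} The form $\E'=\E+\R_V$ corresponds to $L'f=(L+V)f-V\langle\nu,f\rangle$, a bounded rank-one perturbation of $L+V$. Duhamel's formula reads
\begin{equation}\label{duhamel}
H'_tf=S_tf+\int_0^t(S_sV)\,\langle\nu,H'_{t-s}f\rangle\,ds .
\end{equation}
Iterating it shows that $H'_t$ preserves positivity. Also $L'1=0$, so $H'_t$ is a reversible chain. Since $(L+V)1=V$, we have $\int_0^tS_sV\,ds=1-S_t1\le1$. So \eqref{duhamel} gives
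\[
\|H'_{T+2\theta}\|_{2\to\infty}\le\sqrt2+\|\nu\|_2<3 .
\]
The spectral gap of $\E'$ is at least $\gamma$. Hence $\|H'_{T+2\theta+2/\gamma}-\Pi\|_{2\to\infty}\le3e^{-2}<1/2$, and doubling the time proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Part (a) follows from Lemma \ref{lower} and \eqref{stable}.

For (b), put $\theta=\tls$, $q=2/\epsilon$, $s=(\theta/4)\log q$ and $T=t/2=\tav/2+2s$. By monotone convergence $\tr H_{\tav}\le5/4$. As $\gamma\ge2/\theta$,
\[
\|a_{T-s}\|_2^2=\tr H_{\tav+2s}\le1+\tfrac14e^{-2\gamma s}\le1+\frac1{4q}.
\]
Since $a_T\le H_sa_{T-s}$, \eqref{gross} gives
\[
\pi(a_T^q)\le\Big(1+\frac1{4q}\Big)^{q/2}\le e^{1/8}.
\]
Let $W=1+q\log a_T$. Then $V=W/(q\theta)\ge\theta^{-1}\log a_T$ and $\log\pi(e^W)\le9/8$. By \eqref{entropy} with $g=f-\pi(f)$,
\[
\R_V(f)\le\frac1{q\theta}\int Wg^2\,d\pi\le\frac1{q\theta}\Big(\theta+\frac98\cdot\frac\theta2\Big)\E(f)\le\epsilon\,\E(f).
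\]
Moreover $W\ge1$, and $(1+y)^2\le2e^y-1$ for $y\ge0$. Therefore
\[
\|\nu\|_2^2\le\pi(W^2)\le2e^{1/8}-1<\tfrac94 .
\]
Lemma \ref{restart} now gives $\tau_\infty(\E')\le2T+6\theta$, which is \eqref{mainbound}.

For (c), take $\kappa=2$ in (a) and $\epsilon=1$ in (b), and use Lemma \ref{hardy}:
\[
\frac\sigma4\le\inf_{\E\le\E'\le2\E}\tau_\infty(\E')\le\tav+7\tls\le2943\,\sigma .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lazy}}]
(a) Assume that $\tau=\tau^\beta(P')$ is finite. The operator $P'$ is multiplication by $\eta\le1/2$ plus a Hilbert--Schmidt operator. So the spectrum of $L'=I-P'$ in $[0,1/4]$ consists of finitely many eigenvalues, counted with multiplicity. The corresponding eigenfunctions are bounded, since $(1-\lambda-\eta(x))\varphi(x)=(1-\eta(x))\mu_x(\varphi)$.

Fix $0<\lambda\le1/4$. Let $\mathcal H$ be the span of the mean-zero eigenfunctions with eigenvalue at most $\lambda$, and let $M$ be the supremum of $\|f\|_\infty$ over the unit ball of $\mathcal H$. Each $f$ in this ball can be written as $f=P'g$ with $g=(P')^\tau g_0$, where $g,g_0\in\mathcal H$, $\|g\|_2\le\frac43$ and $\|g_0\|_2\le\frac43e^{2\lambda\tau}$. Then
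\[
|f(x)|\le\tfrac12|g(x)|+|\mu_x(P')^\tau g_0|\le\tfrac23M+\tfrac16e^{2\lambda\tau}.
\]
Hence $M\le\frac12e^{2\lambda\tau}$. The kernel of the spectral projection $\Pi_\lambda=\mathbf 1_{[0,\lambda]}(L')$ is therefore at most $1+\frac14e^{4\lambda\tau}$ on the diagonal.

Suppose that $v\le1/2$ and $\Lambda'(v)<\lambda/4$. There are $k$ orthonormal functions $f_i$ with $\E'(f_i)\le\lambda/4$, supported on a set $A$ with $\pi(A)\le kv$. Each satisfies $\|\Pi_\lambda f_i\|_2^2\ge3/4$, so
\[
\tfrac34k\le\|\mathbf 1_A\Pi_\lambda\|_{\mathrm{HS}}^2\le kv\,(1+\tfrac14e^{4\lambda\tau}).
\]
Thus $e^{4\lambda\tau}\ge3/v-4\ge1/v$. Letting $\lambda\downarrow4\Lambda'(v)$ shows that $\log(1/v)\le16\tau\Lambda'(v)$ whenever $\Lambda'(v)<1/16$. It follows that $\sigma_\beta(\E')\le16\max\{\tau,\log\beta\}$.

Finally, start from $\pi$ conditioned on a set of measure $1/\beta$. The chain holds for $\tau$ steps with probability at least $4^{-\tau}$, so $16^{-\tau}\beta\le65/64$. This forces $\tau\ge1$ and $\log\beta\le3\tau$. Hence $\sigma_\beta(\E')\le48\tau$, and \eqref{stable} proves (a).

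(b) Write $\varsigma=\sigma_\beta$, which we may assume finite. Since $0\le L\le I$, we have $\Lambda\le1$ and $\varsigma\ge\log\beta$. The kernel $\tilde P=2P-I$ has squared Hilbert--Schmidt norm at most $\beta$. So at most $4\beta\le\beta^3$ eigenvalues of $L$ lie in $[0,1/4]$, and these satisfy
\begin{equation}\label{count}
\lambda_k\ge\frac{\log\min\{k,\beta\}}{\varsigma}\ge\frac{\log k}{3\varsigma}.
\end{equation}

Let $n=\lceil10\varsigma\rceil$. The operator $P^n-2^{-n}I$ has a nonnegative density, bounded by $\beta$ and with row integrals at most $1$. Let $a(x)\le\sqrt\beta$ be the $L^2$ norm of its row at $x$. For $1/4<\lambda\le1$,
\[
|(1-\lambda)^n-2^{-n}|\le\tfrac n2(3/4)^{n-1}|1-2\lambda| .
\]
Summing squares over the eigenvalues, and using \eqref{count} and $\beta\le e^{n/10}$, we get
\[
\pi(a^2)\le\sum_{k\ge1}k^{-6}+\frac{n^2}4(3/4)^{2n-2}e^{n/10}\le4 .
\]

Put $W=1+\log_+a$, $\theta=420\varsigma/\epsilon$ and $V=W/\theta$. Then $1\le W\le2\log\beta$ and $\pi(e^W)\le3e<9$. Lemma \ref{hardy} gives $\R_V\le\epsilon\E$. Also $V\le1/4$, $\nu\le W\le\beta$, and $\|\nu\|_2^2\le\pi(e^W)<9$. Consequently
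\[
P'f=Pf-Vf+V\langle\nu,f\rangle
\]
defines a kernel in $\mathcal P_\beta$, with Dirichlet form $\E+\R_V$.

Let $\varphi$ be a unit eigenfunction of $L'$ with eigenvalue $\lambda\in(0,1/4]$. The kernel $Q=P-V$ satisfies $0\le Q\le P$ and $\sum_{j<n}Q^jV=1-Q^n1\le1$. Decomposing at the first restart,
\[
(1-\lambda)^n|\varphi|=\Big|Q^n\varphi+\sum_{j<n}(Q^jV)\langle\nu,(P')^{n-1-j}\varphi\rangle\Big|\le2^{-n}|\varphi|+a+3 .
\]
As $2^{-n}\le\frac12(1-\lambda)^n$, we get $|\varphi|\le2e^{2\lambda n}(a+3)$.

Let $M=2e^{2\lambda n}(e^{2\lambda\theta}+3)\ge8$ and $m=\langle\nu,\varphi\rangle$, so that $|m|\le3$. On $\{\varphi>M\}$ we have $a>e^{2\lambda\theta}$, hence $V>2\lambda$ and $V(\varphi-m)>\lambda\varphi$. Test the equation $L\varphi+V(\varphi-m)=\lambda\varphi$ against $(\varphi-M)_+$. Since $\E(\varphi,(\varphi-M)_+)\ge0$, the set $\{\varphi>M\}$ is null. The same applies to $-\varphi$, so
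\[
\|\varphi\|_\infty\le8e^{2\lambda(n+\theta)} .
\]

Since $L'\ge L$, the eigenvalues of $L'$ in $[0,1/4]$ also satisfy \eqref{count}. The rest of the spectrum of $P'$ lies in $[-1/2,3/4]$. A $\beta$-warm density $g$ has $\|g\|_1=1$ and $\|g\|_2^2\le\beta$. So for $N=\lceil2n+2\theta+30\varsigma\rceil$,
\[
\|(P')^Ng-1\|_2^2\le64\sum_{k\ge2}k^{-20}+\beta(3/4)^{2N}\le\frac1{64}.
\]
Finally, $N\le900\varsigma/\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{flow}}]
Let $L$ be the operator of $\E_c$. On each connected component of $B$, the restriction of $L-U$ has a positive Perron eigenvector. Its eigenvalue is nonnegative by hypothesis. Adding these vectors gives a function $\phi$ that is positive on $B$, zero elsewhere, and satisfies $L\phi\ge U\phi$ on $B$.

Put $J(x,y)=c(x,y)(\phi(x)-\phi(y))_+$ and $J(x)=\sum_yJ(x,y)$. For $x\in B$,
\begin{equation}\label{div}
J(x)-\sum_zJ(z,x)=\pi(x)L\phi(x)\ge\pi(x)U(x)\phi(x)=:s(x)>0 .
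\end{equation}
Consider the walk that moves from $x\in B$ to $y$ with probability $J(x,y)/J(x)$, and stops when it leaves $B$. It does stop, because $\phi$ strictly decreases. Let $p(x,\cdot)$ be its exit law from $x$. Define $r(x,y)=r(y,x)=\pi(x)U(x)p(x,y)$ for $x\in B$ and $y\notin B$, and $r=0$ otherwise. The required row sums hold by construction.

Start mass $s(x)$ at each $x\in B$. By \eqref{div} and induction in decreasing order of $\phi$, the total mass that visits $x\in B$ is at most $J(x)$. So the mass that crosses $(x,y)$ is at most $J(x,y)$. Along any path $x=x_0,\dots,x_l=y$ of the walk, the decrements of $\phi$ add up to $\phi(x)$. By Cauchy--Schwarz, for every $f$,
\[
(f(x)-f(y))^2\le\phi(x)\sum_{i<l}\frac{(f(x_i)-f(x_{i+1}))^2}{\phi(x_i)-\phi(x_{i+1})}.
\]
Average over paths, multiply by $\pi(x)U(x)$, and sum over $x\in B$. This gives
\[
\E_r(f)\le\sum_{x,y:\,\phi(x)>\phi(y)}J(x,y)\frac{(f(x)-f(y))^2}{\phi(x)-\phi(y)}\le\E_c(f).\qedhere
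\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{heat}}]
Part (a) follows from Lemma \ref{lower} and \eqref{stable}.

For (b), write $\E=\E_c$, $G=G(t)$ and $T=384t/\epsilon$. Let $\mathcal C$ be the compact convex set of conductances $r$ with $\E_r\le\epsilon\E$. Given $r\in\mathcal C$, let $\E'=\E_{c+r}$, with orthonormal eigenfunctions $\varphi_i$ and eigenvalues $\lambda'_i$. Define
\[
h(x,y)=\sum_ie^{-T\lambda_i'}\varphi_i(x)\varphi_i(y),\qquad
u(x)=\sum_i\lambda'_ie^{-T\lambda_i'}\varphi_i(x)^2,
\]
and put $w(x)=h(x,x)$ and $N=\max_xw(x)$. These depend continuously on $r$. We have $h(x,y)\le\sqrt{w(x)w(y)}$, so $N=\|H'_T\|_{1\to\infty}$. Irreducibility gives $u>0$.

We show that when $N$ is large, jumps out of the set where $w$ is nearly maximal are cheap. We then choose $r$ so that it already contains these jumps.

\textit{Step 1: a weighted inequality.} Let $0\le f\le1$ vanish outside $A$. Let $e_s(x,y)$ be the kernel of $\Pi_s=\mathbf 1_{[0,s]}(L')$, and put $D_s=\sum_x\pi(x)f(x)^2e_s(x,x)$. Expanding squares and using the eigenvalue equation,
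\[
\E'(f\varphi_i)=\lambda'_i\|f\varphi_i\|_2^2+\tfrac12\sum_{x,y}(c+r)(x,y)(f(x)-f(y))^2\varphi_i(x)\varphi_i(y).
\]
The operator $f\Pi_sf$ acts on functions supported on $A$, lies between $0$ and $I$, and has trace $D_s$. For $b>0$, the restriction of $L'$ to $A$ has at most $Ge^{bt}\pi(A)$ eigenvalues below $b$, because $\E'\ge\E$. Evaluating the trace in an eigenbasis of this restriction,
\[
\sum_{i:\,\lambda'_i\le s}\E'(f\varphi_i)=\tr(L'f\Pi_sf)\ge b\,(D_s-Ge^{bt}\pi(A)).
\]
Take $b=(1+sT)/(2t)$, so that $s\le b/2$. The last two displays give
\[
\tfrac b2D_s\le\tfrac12\sum_{x,y}(c+r)(x,y)(f(x)-f(y))^2e_s(x,y)+be^{bt}G\pi(A).
\]
Integrate against $Te^{-sT}ds$ on $(0,\infty)$. The integrals of $e_s(x,y)$, $\frac b2e_s(x,x)$ and $be^{bt}$ are, respectively,
\[
h(x,y)\le N,\qquad \frac{2w(x)+Tu(x)}{4t},\qquad \frac{3\sqrt e}t<\frac5t .
\]
Therefore
\[
\int(2w+Tu)f^2\,d\pi\le4tN\E'(f)+20\,G\pi(A).
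\]
For arbitrary $f$, apply this to the dyadic pieces of $|f|$ and sum using \eqref{trunc}:
\begin{equation}\label{weighted}
\int(2w+Tu)f^2\,d\pi\le48\,tN\E'(f)+320\,G\|f\|_2^2 .
\end{equation}

\textit{Step 2: jumps away from the maximum.} Suppose that $N>640G$, and let $B=\{w>N/4\}$. Then $2w>320G$ on $B$. For $f$ vanishing outside $B$, \eqref{weighted} gives
\[
\int\frac{4u}Nf^2\,d\pi\le\frac{192t}T\E'(f)=\frac\epsilon2\E'(f)\le\epsilon\,\E(f).
\]
By Lemma \ref{flow}, applied to $\epsilon c$, there is $\hat r\in\mathcal C$ with $\sum_{y\notin B}\hat r(x,y)=4\pi(x)u(x)/N$ for $x\in B$. We have $h(x,y)\le N$ for all $y$, and $h(x,y)\le N/2$ for $y\notin B$. Hence
\begin{equation}\label{push}
\sum_y\hat r(x,y)(N-h(x,y))\ge2\pi(x)u(x)\qquad(x\in B).
\end{equation}

\textit{Step 3: a fixed point.} For any $r\in\mathcal C$, define
\[
\chi(x)=\frac13\Big(\frac{4w(x)}N-1\Big)_+\min\Big\{1,\Big(\frac N{640G}-1\Big)_+\Big\}\in[0,1].
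\]
Let $\Phi(r)$ be the set of $\hat r\in\mathcal C$ such that
\[
\sum_y\hat r(x,y)(N-h(x,y))\ge2\chi(x)\pi(x)u(x)\quad\text{for all }x .
\]
This set is convex. It contains $0$ if $N\le640G$, and it is nonempty by \eqref{push} otherwise. The graph of $\Phi$ is closed, because $N,h,u,\chi$ are continuous in $r$. By Kakutani's fixed point theorem, some $r\in\mathcal C$ belongs to $\Phi(r)$.

Suppose that $N\ge1280G$ for this $r$, and choose $x$ with $w(x)=N$. Then $\chi(x)=1$. Since $u(x)$ is the value of $L'h(\cdot,x)$ at $x$,
\[
\pi(x)u(x)=\sum_y(c+r)(x,y)(N-h(x,y))\ge2\pi(x)u(x).
\]
This contradicts $u(x)>0$. Hence $N<1280G$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{compare}}]
In (a), Theorem \ref{main}(a) gives $\sigma(\E_2)\le2C_1\tau_\infty(\E_1)$. Now apply Theorem \ref{main}(b) and Lemma \ref{hardy} to $\E_2$. In (b), Theorem \ref{lazy}(a) gives $\sigma_\beta(\E_2)\le48C_1\tau^\beta(P_1)$, and we apply Theorem \ref{lazy}(b) to $P_2$. In (c), $b(\E)\le C_1\tau_\infty(\E')$ whenever $\E\le\E'\le2\E$, so Theorem \ref{main}(c) applies.
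\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{compute}}]
Write $W(x)=1+\log h_t(x,x)$. If $t\ge\max\{\tav,2\tls\}$, then $\log\pi(e^W)\le1+\log(5/4)<2$. So \eqref{gross} and \eqref{entropy} give \eqref{test}. By Lemma \ref{hardy}, $t_*\le840\sigma$.

Conversely, suppose that both conditions hold at $t$, and put $V=W/t$. Then $\R_V\le\E$ and $\gamma\ge1/t$. Also $\|\nu\|_2^2\le\pi(W^2)\le2\tr H_t-1\le3/2$. Lemma \ref{restart} with $T=t/2$ and $\theta=t$ gives $\tau_\infty(\E+\R_V)\le9t$. By Theorem \ref{main}(a) with $\kappa=2$, $\sigma\le36t$.
\end{proof}

\appendix
\section{Appendix}\label{app}

\begin{proposition}\label{eps}
For every sufficiently small $\epsilon>0$ there is a finite chain with $\tls\le2$ and $\tav\le\log5$ such that every $\E'$ with $(1-\epsilon)\E\le\E'\le(1+\epsilon)\E$ satisfies $\tau_\infty(\E')\ge\frac1{13}\log(1/\epsilon)$.
\end{proposition}

\begin{proof}
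Take the Ehrenfest urn with $n=\lfloor\epsilon^{-1/3}\rfloor$. Here $\pi=\mathrm{Bin}(n,1/2)$, and the only nonzero conductances are
\[
c_j=c(j-1,j)=j\pi(j)/2=(n-j+1)\pi(j-1)/2 .
\]
The eigenvalues are $0,1,\dots,n$, so $\tav\le\log5$. The bound $\tls\le2$ is inherited from the cube. Note that $c_j,c_{j+1}\le n\pi(j)$, and that adjacent values of $\pi$ differ by a factor of at most $n$.

Let $\E'=\E_{c'}$. By polarization, $|\E'(f,g)-\E(f,g)|\le\epsilon\sqrt{\E(f)\E(g)}$. The functions $g_j=\mathbf 1_{\{j,\dots,n\}}$ are orthogonal for $\E$, with $\E(g_j)=c_j$. So the edges that pass over $j$ have total conductance
\[
\sum_{x<j<y}c'(x,y)=\E'(g_j,g_{j+1})\le\epsilon n\pi(j).
\]
A jump of length at least two from $x$ passes over $x-1$ or $x+1$. Such jumps therefore have total rate at most $2\epsilon n^2$. Next, $\E'(g_j)$ is $c'(j-1,j)$ plus the conductances of certain edges that pass over $j-1$ or $j$. Hence
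\[
|c'(j-1,j)-c_j|\le\epsilon c_j+\epsilon n(\pi(j-1)+\pi(j))\le3\epsilon n^2\min\{\pi(j-1),\pi(j)\}.
\]
The jump rates of the two chains from any state thus differ by at most $8\epsilon n^2\le8/n$ in total. Started from $0$, the chains can be coupled to agree until $t=\frac14\log n$ with probability at least $1-2n^{-1}\log n$. At that time the urn has law $\mathrm{Bin}(n,(1-n^{-1/4})/2)$, whose total variation distance from $\pi$ tends to $1$ by Chebyshev's inequality. So $\tau_\infty(\E')\ge\frac14\log n\ge\frac1{13}\log(1/\epsilon)$ for small $\epsilon$.
\end{proof}

\end{document}
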